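# Uniform Post-Interpolation without Uniform Pre-Interpolation in Extensions of Intuitionistic Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li recently showed that both halves of uniform interpolation fail in every logic between the intuitionistic epistemic logics $\mathrm{IEL}^-$ and $\mathrm{IEL}$. We show that in stronger logics the two halves come apart. We construct two finitely axiomatised logics in which every formula has a uniform post-interpolant, but some formula has no uniform pre-interpolant. The first is $\mathrm{IEL}^-$ with the axiom $r\lor(r\to((\Box p\to p)\to p))$. The second extends $\mathrm{IEL}$ and is the logic of a chain of order type $\omega+2$. We also determine how far Li's counterexamples reach: they work in an extension of $\mathrm{IEL}$ exactly when it is valid in a certain chain of order type $\omega+3$. Whether Li's first formula has a uniform post-interpolant is an NP-complete problem for finitely axiomatised extensions of $\mathrm{IEL}$, and an undecidable one for those of $\mathrm{IEL}^-$. The proofs are algebraic.

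## 1 Introduction

A logic has Craig interpolation if each provable implication passes through a formula built from the variables that its two sides share [3]. Uniform interpolation asks for an intermediate formula that depends on one side only, and so it consists of two requirements. *Post-interpolation* requires the $p$-free consequences of any formula to have a strongest member. *Pre-interpolation* requires the $p$-free formulas implying it to have a weakest member. Pitts [10] established both for intuitionistic propositional logic $\mathrm{IPC}$. Férée, van der Giessen, van Gool and Shillito [4], and Visser and Litak [13], did so for intuitionistic strong Löb logic $\mathrm{iSL}$.

The two requirements usually stand or fall together. In classical modal logics, negation exchanges them. In intermediate logics, either one implies Craig interpolation, which in turn implies both [5]. In intuitionistic modal logics, pre-interpolation implies post-interpolation by the usual definition $\exists p\,\varphi=\forall s(\forall p(\varphi\to s)\to s)$. For equational consequence in general, van Gool, Metcalfe and Tsinakis [6, Section 4] showed that the two sides can differ. Implicative semilattices are an example, but there the missing interpolant is a disjunction, which the language lacks. We know of no earlier intuitionistic modal logic that has one half of uniform interpolation without the other.

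We find such logics among the extensions of the system $\mathrm{IEL}^-$ of Artemov and Protopopescu [1]. Li [8, Theorem 5.1] proved that, in every logic between $\mathrm{IEL}^-$ and $\mathrm{IEL}$, the formula
$$\gamma(p,q,r)=(q\to p)\land(\Box p\to p)\land(p\to r)$$
has no uniform post-interpolant and $\gamma\to r$ has no uniform pre-interpolant with respect to $p$. The underlying use of fixed points goes back to Kowalski and Metcalfe [7]. Li asks which additional axioms remove the obstruction.

For extensions of $\mathrm{IEL}$ we determine exactly when these two formulas remain counterexamples. This happens if and only if the logic is valid in one algebra $B_2$, a chain of order type $\omega+3$. In all other extensions of $\mathrm{IEL}$ we give the interpolants explicitly. The criterion is decidable for finitely axiomatised logics, whereas the corresponding problem above $\mathrm{IEL}^-$ is undecidable. We also consider
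$$\delta(p,q)=\bigl((q\to p)\land(\Box p\to p)\bigr)\to p .$$
This formula lacks a uniform pre-interpolant in strictly more extensions of $\mathrm{IEL}$, namely those valid in a chain $B_1$ of order type $\omega+2$.

Our main result is that no counterexample to post-interpolation reaches as far as $\delta$. In the logic of $B_1$, *every* formula has a uniform post-interpolant. The same separation occurs in
$$\mathrm{IEL}^-+\ r\lor\bigl(r\to((\Box p\to p)\to p)\bigr),$$
which is conservative over $\mathrm{IPC}$. The two corresponding varieties are coherent and have amalgamation, yet their theories have no model companion.

The reason is that the two halves treat fixed points differently. A pre-interpolant of $\delta$ must *name* the least fixed point of $\Box$ above $q$. A post-interpolant of $\gamma$ need only say that *some* fixed point lies between $q$ and $r$. In an algebra for $\mathrm{iSL}$ the only fixed point is the top. We allow one more, directly below the top; in Kripke terms, we allow a reflexive root. There is then a fixed point below $r$ exactly when $r$ is itself one, although the new fixed point may have no name. The main work is a *transfer theorem*, which gives conditions under which this change preserves post-interpolation for all formulas.

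Section 2 sets up the algebraic tools. Section 3 determines the range of the counterexamples. Section 4 proves the transfer theorem, and Section 5 applies it to the two logics. Section 6 lists some open questions.

## 2 Preliminaries

This section fixes notation and relates uniform interpolants to the solvability of equations.

Formulas are built from variables and $\bot$ by $\land,\lor,\to,\Box$, and $\operatorname{Voc}(\varphi)$ is the set of variables of $\varphi$. The system $\mathrm{IEL}^-$ adds to $\mathrm{IPC}$ the schemata $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$ and $\varphi\to\Box\varphi$. A *logic* is a set of formulas that contains $\mathrm{IEL}^-$ and is closed under modus ponens and substitution. The least logic containing $L$ and $\psi$ is $L+\psi$. We put
$$\ell(x)=(\Box x\to x)\to x,\qquad \ell_n(x)=\ell(\Box^n x),$$
$$\mathrm{IEL}=\mathrm{IEL}^-+(\Box p\to\neg\neg p),\qquad \mathrm{iSL}=\mathrm{IEL}^-+\ell(p).$$

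### 2.1 Uniform Interpolation

**Definition 2.1 (Uniform interpolants).** Let $\operatorname{Voc}(\chi)\subseteq\operatorname{Voc}(\varphi)\setminus\{p\}$. With respect to $p$, the formula $\chi$ is

1. a **uniform post-interpolant** of $\varphi$ in $L$ if $\vdash_L\varphi\to\chi$, and $\vdash_L\varphi\to\psi$ implies $\vdash_L\chi\to\psi$ for all $p$-free $\psi$;
2. a **uniform pre-interpolant** of $\varphi$ in $L$ if $\vdash_L\chi\to\varphi$, and $\vdash_L\psi\to\varphi$ implies $\vdash_L\psi\to\chi$ for all $p$-free $\psi$.

The logic $L$ has **post-interpolation**, respectively **pre-interpolation**, if these exist for all $\varphi$ and $p$.

From now on we omit "uniform", and the eliminated variable is always $p$.

**Lemma 2.2.** *Let $\operatorname{Voc}(t)\subseteq\operatorname{Voc}(\varphi)\setminus\{p\}$. If $\vdash_L\varphi\to\varphi[t/p]$, then $\varphi[t/p]$ is a post-interpolant of $\varphi$. If $\vdash_L\varphi[t/p]\to\varphi$, it is a pre-interpolant.*

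*Proof.* Substitute $t$ for $p$ in $\varphi\to\psi$, respectively $\psi\to\varphi$. ∎

**Theorem 2.3 ([4], [13]).** *The logic $\mathrm{iSL}$ has post-interpolation and pre-interpolation.*

### 2.2 Algebras and Fixed Points

An *algebra* is a Heyting algebra with an operation $\Box$ satisfying $\Box(a\land b)=\Box a\land\Box b$ and $a\le\Box a$. These laws give $a\to b\le\Box a\to\Box b$, so congruences correspond to filters. We write $A/a$ for the quotient by the filter ${\uparrow}a$. It can be identified with ${\downarrow}a$, with the box $x\mapsto a\land\Box x$.

Let $\operatorname{Log}A$ be the set of formulas that always take the value $1$ in $A$. Then $A$ is an *$L$-algebra* if $L\subseteq\operatorname{Log}A$. Every $\mathrm{IEL}$-algebra satisfies $\Box0=0$.

An algebra is *well-connected* if $0\ne1$ and $a\lor b=1$ implies $a=1$ or $b=1$. Quotients by prime filters are well-connected. Applied to the Lindenbaum algebra, this gives completeness in the following form: $\vdash_L\alpha\to\beta$ if and only if every assignment in a well-connected $L$-algebra that gives $\alpha$ the value $1$ also gives $\beta$ the value $1$.

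A *fixed point* is an element $a$ with $\Box a=a$. If $a\le b=\Box b$, then $\Box^na\le b$ for all $n$. Hence, as in [8],
$$\vdash_{\mathrm{IEL}^-}\gamma\to(\Box^nq\to r).\tag{2.1}$$

**Lemma 2.4.** *In every algebra:*

1. *the meet of two fixed points is a fixed point, and if $b$ is a fixed point, so is $a\to b$;*
2. *$\ell(a)$ is a fixed point above $a$;*
3. *$\ell(a)\to a=\Box a\to a$;*
4. *$\ell_{n+1}(a)\le\ell_n(a)$.*

*Proof.* In (1), the first claim is clear, and the second follows from $\Box(a\to b)\land a\le\Box(a\to b)\land\Box a\le\Box b$. Put $u=\Box a\to a$, so that $\ell(a)=u\to a\ge a$. The same inequality gives $\Box(u\to a)\land u\le\Box a\land u\le a$, which proves (2). Item (3) is an instance of $((x\to a)\to a)\to a=x\to a$. Finally, $u\le\Box\Box a\to\Box a$, so $\ell(\Box a)\land u\le\Box a\land u\le a$. Thus $\ell(\Box a)\le\ell(a)$ for all $a$, which proves (4). ∎

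### 2.3 Solving Equations in Extensions

An *$L$-extension* of $A$ is an $L$-algebra containing $A$ as a subalgebra. The next lemma is the standard link between uniform interpolants and model completions; see [5].

**Lemma 2.5.** *Let $\bar a$ be a tuple in an $L$-algebra $A$, and let $\alpha,\beta_1,\dots,\beta_k$, with $k\ge0$, be formulas in $p,\bar q$. Consider the system*
$$\alpha(p,\bar a)=1,\qquad \beta_i(p,\bar a)\ne1\quad(1\le i\le k).$$

1. *Suppose that $\bar a$ generates $A$, that $\psi(\bar a)=1$ whenever $\vdash_L\alpha\to\psi(\bar q)$, and that $\psi(\bar a)\ne1$ whenever $\vdash_L\psi(\bar q)\to(\alpha\to\beta_i)$ for some $i$. Then the system has a solution in an $L$-extension of $A$.*
2. *Suppose that $\alpha$ has a post-interpolant $\chi$ and each $\alpha\to\beta_i$ has a pre-interpolant $\theta_i$. Then the system has a solution in an $L$-extension of $A$ if and only if $\chi(\bar a)=1$ and $\theta_i(\bar a)\ne1$ for all $i$.*

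*Proof.* Necessity in (2) follows from $\vdash_L\alpha\to\chi$ and $\vdash_L\theta_i\to(\alpha\to\beta_i)$.

For the two existence claims, choose a set $X\supseteq\bar q$ of variables other than $p$, and an assignment $v\colon X\to A$ with $v(\bar q)=\bar a$ whose values generate $A$. In (1), take $X=\bar q$. Factor the free $L$-algebra on $X\cup\{p\}$ by the filter generated by $\alpha$ and all formulas $\varepsilon$ over $X$ with $v(\varepsilon)=1$. In the quotient $E$, a formula $\beta$ equals $1$ exactly when $\vdash_L\varepsilon\to(\alpha\to\beta)$ for some such $\varepsilon$. The map $v(\beta)\mapsto[\beta]$, for $\beta$ over $X$, is a well-defined homomorphism $A\to E$.

Suppose that $\beta$ is over $X$ and equals $1$ in $E$. Then $\vdash_L\alpha\to(\varepsilon\to\beta)$ with $v(\varepsilon)=1$. Either hypothesis gives $v(\varepsilon\to\beta)=1$, and so $v(\beta)=1$. The homomorphism is therefore injective. Either hypothesis also rules out $\vdash_L\varepsilon\to(\alpha\to\beta_i)$ with $v(\varepsilon)=1$. Hence $[p]$ is a solution. ∎

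A *condition* is a quantifier-free first-order formula in the language of algebras. Every condition is equivalent to a Boolean combination of equations $\sigma=1$. Its truth at $\bar a$ depends only on the subalgebra $\langle\bar a\rangle$ generated by $\bar a$.

**Definition 2.6 (Sufficient condition).** Let $\bar q$ list the variables of $\varphi$ other than $p$. A condition $\Phi(\bar q)$ is **sufficient** for $\varphi$ in $L$ if, whenever $\Phi(\bar a)$ holds in a well-connected $L$-algebra $D$, the equation $\varphi(p,\bar a)=1$ has a solution in an $L$-extension of $D$.

**Lemma 2.7.** *Suppose that, whenever $\varphi(b,\bar a)=1$ in a well-connected $L$-algebra, $\bar a$ satisfies some sufficient condition. Then $\varphi$ has a post-interpolant in $L$.*

*Proof.* Let $\Gamma=\{\psi(\bar q):\ \vdash_L\varphi\to\psi\}$. Suppose that all members of $\Gamma$ equal $1$ at a tuple $\bar a$ of a well-connected $L$-algebra, and put $A=\langle\bar a\rangle$. By Lemma 2.5(1), $\varphi(p,\bar a)=1$ has a solution in an $L$-extension $E$ of $A$. Since $A$ is well-connected, $A\setminus\{1\}$ generates a proper ideal of $E$. Factoring by a prime filter disjoint from this ideal, we may assume that $E$ is well-connected. Thus $\bar a$ satisfies a sufficient condition.

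The well-connected $L$-algebras form an elementary class. By compactness, there is a conjunction $\chi$ of finitely many members of $\Gamma$ such that, in this class, $\chi(\bar a)=1$ already forces $\bar a$ to satisfy a sufficient condition.

Let $\vdash_L\varphi\to\psi$ with $\psi$ $p$-free, and take an assignment in a well-connected $L$-algebra with $\chi=1$. In an $L$-extension we can choose the value of $p$ so that $\varphi=1$. Hence $\psi=1$. By completeness, $\vdash_L\chi\to\psi$. ∎

## 3 The Range of the Counterexamples

We show that, above $\mathrm{IEL}$, each counterexample is governed by a single chain. We then prove that no decidable criterion for $\gamma$ exists above $\mathrm{IEL}^-$.

### 3.1 Two Chains

**Definition 3.1.** The algebra $B_2$ is the chain
$$0<e_0<e_1<e_2<\dots<c<d<1$$
with $\Box0=0$, $\Box e_i=e_{i+1}$, $\Box c=c$ and $\Box d=\Box1=1$. Its subalgebra $B_2\setminus\{d\}$ is denoted by $B_1$.

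Both are $\mathrm{IEL}$-algebras. Recall that in a chain, $x\to y$ is $1$ if $x\le y$ and is $y$ otherwise. So every subset containing $0$ and $1$ is a Heyting subalgebra, and every strictly increasing map of chains that preserves $0$ and $1$ is a Heyting embedding.

**Lemma 3.2.** *Let $C,C'$ be algebras and $X$ a Heyting subalgebra of $C$. Let $h\colon X\to C'$ be a Heyting embedding such that $h(\Box x)=\Box h(x)$ whenever $x,\Box x\in X$. If all subformulas of $\psi$ take values in $X$ at $\bar a\in X$, then $\psi(h\bar a)=h(\psi(\bar a))$.*

*Proof.* By induction on the subformulas of $\psi$. ∎

**Lemma 3.3.** *Let $L$ be any logic.*

1. *If $B_1$ is an $L$-algebra, then $\delta$ has no pre-interpolant in $L$.*
2. *Suppose that some $L$-algebra $C$ has an element $e_0$, comparable with all elements, such that ${\uparrow}e_0$ is the chain $e_0<e_1<\dots<c<d<1$ with $\Box$ as in $B_2$. Then $\gamma$ has no post-interpolant and $\gamma\to r$ has no pre-interpolant in $L$.*

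*Proof.* (1) Suppose that $\theta(q)$ is a pre-interpolant. Since $\delta$ is equivalent to $(q\to p)\to\ell(p)$, Lemma 2.4 gives $\vdash_L\Box\delta\to\delta$. So both $q$ and $\Box\theta$ imply $\delta$, and therefore both imply $\theta$. In $B_1$, the element $\theta(e_0)$ is thus a fixed point between $e_0$ and $\delta(c,e_0)=c$. It must be $c$. This is impossible, because $B_1\setminus\{c\}$ is a subalgebra containing $e_0$.

(2) Every subset of $C$ containing ${\downarrow}e_0$ and $1$ is a Heyting subalgebra. Indeed, for $x\not\le y$, we have $x\to y=y$ if $y\ge e_0$, and $x\to y<e_0$ if $y<e_0$. It follows that $C\setminus\{c\}$ is a subalgebra.

Given $\psi(q,r)$, we can therefore choose $n\ge1$ such that the values of its subformulas at $(e_0,d)$ lie in $X={\downarrow}e_{n-1}\cup\{d,1\}$. The $L$-algebra $C'=C/e_{n+1}$ is ${\downarrow}e_n\cup\{1\}$, with $\Box e_n=1$. Apply Lemma 3.2 to the order isomorphism $X\to C'$ that sends $d$ to $e_n$ and fixes the other elements. We obtain
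$$\psi(e_0,d)=1\text{ in }C\quad\Longleftrightarrow\quad\psi(e_0,e_n)=1\text{ in }C'.\tag{3.1}$$
Note that $\gamma(c,e_0,d)=1$ in $C$, while $\Box^{n+1}e_0\to e_n=e_n\ne1$ in $C'$.

If $\psi$ is a post-interpolant of $\gamma$, the left side of (3.1) holds. The right side fails, since $\psi$ implies $\Box^{n+1}q\to r$ by (2.1).

If $\psi$ is a pre-interpolant of $\gamma\to r$, the left side fails, since $\psi(e_0,d)\le d$. The right side holds, since $(\Box^{n+1}q\to r)\to r$ implies $\gamma\to r$ by (2.1), and hence implies $\psi$. ∎

### 3.2 An Exact Criterion above IEL

For the converse, we recover the chains from the absence of interpolants.

**Lemma 3.4.** *Let $a\le b=\Box b\ne1$ in an $\mathrm{IEL}$-algebra, and suppose that $\ell_n(a)=1$ for all $n$. Then $0,a,\Box a,\Box^2a,\dots,b,1$ form a subalgebra isomorphic to $B_1$.*

*Proof.* The list is weakly increasing, and only its last entry is $1$. The equation $\ell_n(a)=1$ says that $\Box^{n+1}a\to\Box^na=\Box^na$. Since $\Box0=0$, we also have
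$$a\to0\ \le\ \Box a\to\Box0\ \le\ \Box a\to a\ =\ a,$$
so $a\to0=0$. Thus $y\to x=x$ whenever $y$ is the entry directly after $x$. As implication is antitone in its first argument, the same holds for every later entry $y$. In particular $y\not\le x$. So the entries are distinct, and all operations agree with those of $B_1$. ∎

**Theorem 3.5 (Exact range).** *Let $L\supseteq\mathrm{IEL}$.*

1. *The formula $\delta$ has no pre-interpolant in $L$ if and only if $L\subseteq\operatorname{Log}B_1$. Otherwise, $\ell_n(q)$ is a pre-interpolant for some $n$.*
2. *The following are equivalent: $\gamma$ has no post-interpolant in $L$; $\gamma\to r$ has no pre-interpolant in $L$; $L\subseteq\operatorname{Log}B_2$. Otherwise, for some $n$, the respective interpolants are $\chi_n$ and $\chi_n\to r$, where*
$$\chi_n=(q\to r)\land\bigl((\ell_n(q)\land\Box r)\to r\bigr).$$

*Proof.* By Lemma 3.3, it suffices to show that the relevant chain is an $L$-algebra whenever the proposed interpolants all fail.

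(1) By Lemma 2.4(2), $\delta[\ell_n(q)/p]$ is equivalent to $\ell_n(q)$. If $\vdash_L\ell_n(q)\to\delta$ for some $n$, Lemma 2.2 applies. Otherwise, for each $n$, some $L$-algebra has elements $a\le b=\Box b\ne1$ with $\ell_n(a)=1$. By Lemma 2.4(4) and compactness, a single $L$-algebra and a single pair $a,b$ serve for all $n$. By Lemma 3.4, $B_1$ is an $L$-algebra.

(2) Put $t=\ell_n(q)\land\ell(r)$. By Lemma 2.4, $\Box t\to t$ is provable, $q\to r$ implies $q\to t$, and $t\to r$ is equivalent to $(\ell_n(q)\land\Box r)\to r$. Since $\gamma[t/p]$ implies $q\to r$, it is equivalent to $\chi_n$. If $\vdash_L\gamma\to\chi_n$ for some $n$, Lemma 2.2 gives both interpolants.

Otherwise, $\nvdash_L(\gamma\land\ell_n(q)\land\Box r)\to r$ for all $n$. As in (1), compactness gives an $L$-algebra with elements satisfying
$$a\le b'=\Box b'\le d\ne1,\qquad\Box d=1,\qquad\ell_n(a)=1\ \text{ for all }n.$$
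After factoring by a filter maximal among those omitting $d$, we may assume that every element other than $1$ lies below $d$.

Put $b=d\to b'$, a fixed point above $a$. Since $d$ is not a fixed point, $b'<d$, and so $b\ne1$. Hence $b\le d$, and in fact $b<d$. Lemma 3.4 applies to $a$ and $b$. Moreover $d\to b=b$, and for $x<b$ in the resulting copy of $B_1$ we have $x\le d\to x\le b\to x=x$. Adding $d$ therefore gives a subalgebra isomorphic to $B_2$. ∎

**Corollary 3.6.** *It is NP-complete to decide, given $\psi$, whether $\gamma$ has a post-interpolant in $\mathrm{IEL}+\psi$.*

*Proof.* The question is whether $\psi$ can be refuted in $B_2$. In a refutation, renumber consecutively those $e_i$ that occur as values of subformulas. By Lemma 3.2, the result is still a refutation, and its indices are bounded by the length of $\psi$. So the problem is in NP. For hardness, a $\Box$-free formula $\alpha$ is classically satisfiable if and only if $\neg\alpha$ can be refuted in $B_2$, by Glivenko's theorem. ∎

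### 3.3 Undecidability above IEL⁻

Without weak factivity, variable-free formulas can encode arbitrary parameters. The reduction below follows the general pattern of Chagrov's undecidability proofs [2, Chapter 17]. It uses Shehtman's theorem [11] that there is a $\Box$-free formula $\alpha$ for which the intermediate logic $\mathrm{IPC}+\alpha$ is undecidable.

**Theorem 3.7.** *It is undecidable, given $\psi$, whether $\gamma$ has a post-interpolant in $\mathrm{IEL}^-+\psi$.*

*Proof.* Given a $\Box$-free formula $\beta(x_1,\dots,x_k)$, put $m=k+3$ and
$$g_i=\ell_{i-1}(\bot)\to\ell_i(\bot)\quad(1\le i\le m),\qquad \kappa=g_{k+1}\lor g_{k+2}.$$
For $\Box$-free $\xi$, obtain $\xi^*$ by simultaneously replacing $\bot$ with $\kappa$ and each variable $x$ with $x\lor\kappa$. Let $L_\beta$ be $\mathrm{IEL}^-$ with the conjunction of the two axioms
$$g_m\to\alpha^*,\qquad\bigl(g_m\to\beta^*(g_1,\dots,g_k)\bigr)\to(\Box^{m+1}p\to\Box^mp).\tag{3.2}$$
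We show that $\gamma$ has a post-interpolant in $L_\beta$ if and only if $\beta\in\mathrm{IPC}+\alpha$.

**Case 1: $\beta\in\mathrm{IPC}+\alpha$.** In an $L_\beta$-algebra with $g_m=1$, the Heyting algebra ${\uparrow}\kappa$ validates $\alpha$ and hence $\beta$. So $L_\beta$ proves $g_m\to\beta^*$, and therefore $\Box^{m+1}p\to\Box^mp$. By (2.1), it proves $\gamma\to\gamma[\Box^mq/p]$, and Lemma 2.2 applies.

**Case 2: $\beta\notin\mathrm{IPC}+\alpha$.** Choose a Heyting algebra $H$ that validates $\alpha$ and refutes $\beta$ at $U_1,\dots,U_k$. Represent $H$ as a subalgebra of the algebra of upsets of a poset $X$. Extend $X$ to a poset $W$ by new points $y_1,\dots,y_m,w_1,\dots,w_m$. The order is generated by that of $X$ and the following relations:

- $y_m<\dots<y_1$, and $w_i<y_i$ for all $i$;
- $x<w_{k+1}$ and $x<w_{k+2}$ for all $x\in X$;
- $x<w_i$ for $i\le k$ and $x\in X\setminus U_i$.

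Let $R$ be $\le$ with the pairs $(y_i,y_i)$ removed. The upsets of $W$ form an algebra with $\Box U=\{z:R[z]\subseteq U\}$. Explicitly, $\Box$ adds to $U$ the point $y_i$ of least index missing from $U$, if there is one. In particular, $\Box^{m+1}U=\Box^mU$.

The upsets $U$ with $U\cap X\in H$ form a subalgebra $D$. Only closure under implication needs checking. The set $(U\to V)\cap X$ is the intersection of $(U\cap X)\to_H(V\cap X)$ with the sets $\{x\in X:x\not\le z\}$ for the new points $z\in U\setminus V$. Each of these is an intersection of sets among $U_1,\dots,U_k,\varnothing,X$, and so belongs to $H$.

For $i\le m$, the formula $\ell_i(\bot)$ fails at $z$ exactly when some $z'\ge z$ is outside $\{y_1,\dots,y_i\}$ and, if $i<m$, satisfies $z'\not\le y_{i+1}$. Any such $z'$ lies below some $w_j$ with $j\le i$, and each of these $w_j$ is such a point. So $\ell_i(\bot)$ fails exactly on ${\downarrow}w_1\cup\dots\cup{\downarrow}w_i$. Consequently $g_i$ fails exactly on ${\downarrow}w_i$, and
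$$\kappa=W\setminus X,\qquad g_m=W\setminus\{w_m\},\qquad g_i\cap X=U_i\quad(i\le k).$$
The map $U\mapsto U\cap X$ is an isomorphism from ${\uparrow}\kappa\subseteq D$ onto $H$. Hence $\alpha^*$ is valid in $D$, while $\beta^*(g_1,\dots,g_k)$ fails at a point of $X$. Thus each axiom in (3.2) has a variable-free antecedent different from $1$ in $D$, and a consequent valid in $D$.

Now rename the top of $D$ as $e_0$, and place $e_1<e_2<\dots<c<d<1$ above it. Define $\Box$ as in $D$ strictly below $e_0$, and as in $B_2$ from $e_0$ on. This gives an algebra $C$ with $C/e_0=D$. In $C$, the antecedents in (3.2) take values below $e_0$ and the consequents take values in ${\uparrow}e_0$. So $C$ is an $L_\beta$-algebra, and $\gamma$ has no post-interpolant by Lemma 3.3(2). ∎

## 4 Adding a Reflexive Root

Theorem 3.5 concerns particular formulas. We now develop a method that yields post-interpolants for all formulas.

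### 4.1 The Root Extension

The construction and the translation in Lemma 4.3 are modal versions of the familiar addition of a root and of the Aczel slash; see [12].

**Definition 4.1 (Root extension).** For an algebra $A$, let $A^+$ be $A$ with a new greatest element $1$. In $A^+$ we write $c$ for the old top. We keep $\Box$ unchanged on $A$, so that $\Box c=c$, and put $\Box1=1$. The map $\pi\colon A^+\to A$ fixes $A$ and sends $1$ to $c$.

In $A^+$, the implication $x\to y$ is $1$ if $x\le y$, and is otherwise $\pi x\to\pi y$ computed in $A$. It follows that $A^+$ is a well-connected algebra, that $\pi$ is a homomorphism, and that $A^+$ is a subalgebra of $E^+$ whenever $A$ is a subalgebra of $E$.

Call an algebra *strongly connected* if it is well-connected and $\Box x=1$ implies $x=1$. Every $A^+$ is strongly connected.

**Lemma 4.2.** *If $A$ is strongly connected, then $A^+\setminus\{c\}$ is a subalgebra, which $\pi$ maps isomorphically onto $A$.*

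*Proof.* The hypothesis says that $0\ne c$ and that the set is closed under $\lor$ and $\Box$. It is always closed under $\land$ and $\to$. ∎

**Lemma 4.3.** *For each formula $\psi$ and set $J$ of variables, there is a condition $\psi^J$ with the following property. If $v$ is an assignment in any $A^+$ and $J=\{x:v(x)=1\}$, then $v(\psi)=1$ if and only if $\psi^J$ holds in $A$ under $\pi v$.*

*Proof.* Let $x^J$ be true if $x\in J$ and false otherwise, and let $\bot^J$ be false. Translate $\land$ and $\lor$ by conjunction and disjunction, and put $(\Box\alpha)^J=\alpha^J$. Let $(\alpha\to\beta)^J$ say that $\alpha\le\beta$ and that $\alpha^J$ implies $\beta^J$. The claim follows by induction. For the last clause, note that $x\le y$ in $A^+$ exactly when $\pi x\le\pi y$ and $x=1$ implies $y=1$. ∎

### 4.2 The Transfer Theorem

**Definition 4.4 (Elimination).** An isomorphism-closed class $\mathcal K$ of algebras **admits elimination** if, for each condition $\Psi(p,\bar q)$, there is a condition $\Psi^\exists(\bar q)$ with the following property. For $\bar a$ in $A\in\mathcal K$, the condition $\Psi^\exists(\bar a)$ holds if and only if $\Psi(p,\bar a)$ has a solution in an extension of $A$ belonging to $\mathcal K$.

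**Theorem 4.5 (Transfer).** *Let $M$ be a logic with post-interpolation, and let $\mathcal K$ be a class of $M$-algebras such that:*

- *(T1) $\mathcal K$ admits elimination;*
- *(T2) $\mathcal K$ contains all strongly connected $M$-algebras;*
- *(T3) some theorem $\tau(x)$ of $M$ satisfies $\tau(c)\ne1$ in $A^+$ for all $A\in\mathcal K$.*

*Let $L$ be a logic whose well-connected algebras are, up to isomorphism, exactly the well-connected $M$-algebras and the algebras $A^+$ with $A\in\mathcal K$. Then $L$ has post-interpolation.*

*Proof.* By completeness $L\subseteq M$, so every $M$-algebra is an $L$-algebra. Let $\varphi(b,\bar a)=1$ in a well-connected $L$-algebra $D$. By Lemma 2.7, it is enough to find a sufficient condition satisfied by $\bar a$.

Let $\chi(\bar q)$ be a post-interpolant of $\varphi$ in $M$. By Lemma 2.5(2), we have:

(∗) If $\chi(\bar a')=1$ in an $M$-algebra, then $\varphi(p,\bar a')=1$ has a solution in an $M$-extension of it.

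Let $I$ be the set of those $q_i$ with $a_i=1$, and let $P(\bar q)$ say that exactly the variables in $I$ equal $1$. Let $\Psi(p,\bar q)$ be the condition
$$\varphi^I\quad\text{or}\quad\bigl(p=1\text{ and }\varphi^{I\cup\{p\}}\bigr).$$
Take $\Psi^\exists$ from (T1), written as a Boolean combination of equations $\sigma(\bar q)=1$ with $\sigma$ in a finite set $\Sigma$. By Lemma 4.3, we have:

(∗∗) Let $A\in\mathcal K$, and let $P(\bar a')$ hold in $A^+$. Then $\Psi^\exists(\pi\bar a')$ holds in $A$ if and only if $\varphi(p,\bar a')=1$ has a solution in $E^+$ for some extension $E\in\mathcal K$ of $A$.

Such an $E^+$ is an $L$-extension of $A^+$. We now distinguish cases according to $D_0=\langle\bar a\rangle$.

**Case 1: $D_0$ is not an $M$-algebra.** Then some theorem $\rho(\bar q)$ of $M$ has $\rho(\bar a)\ne1$. Let $\Phi$ be the conjunction of $P$, of $\rho\ne1$, and of the condition obtained from $\Psi^\exists$ by replacing each $\sigma=1$ with $\rho\le\sigma$.

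A well-connected $L$-algebra in which $\rho(\bar a')\ne1$ must be some $A^+$ with $A\in\mathcal K$. Since $\rho$ is valid in $A$, we have $\rho(\bar a')=c$. So $\rho(\bar a')\le\sigma(\bar a')$ says precisely that $\sigma=1$ holds in $A$ at $\pi\bar a'$. By (∗∗), $\Phi$ is sufficient. Applying (∗∗) to $D$ itself, with $E=A$ and the solution $b$, we see that $\Phi(\bar a)$ holds.

**Case 2: $D_0$ is an $M$-algebra.** We first check that $\chi(\bar a)=1$. This is clear if $D$ is an $M$-algebra. If $D=A^+$ with $A\in\mathcal K$, applying $\pi$ gives $\chi(\bar a)\in\{c,1\}$, and $c\notin D_0$ by (T3).

*Subcase 2.1: $D_0$ is not strongly connected.* Since $D_0$ is well-connected, there is a formula $\rho(\bar q)$ with $\rho(\bar a)\ne1$ and $\Box\rho(\bar a)=1$. Let $\Phi$ be the conjunction of
$$\chi=1,\qquad\rho\ne1,\qquad\Box\rho=1.$$
It holds at $\bar a$, and it cannot hold in any $A^+$. So it is sufficient by (∗).

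*Subcase 2.2: $D_0$ is strongly connected.* Here the condition must work in both kinds of well-connected $L$-algebra. Let $\Phi$ be the conjunction of
$$\chi=1,\qquad P,\qquad\Psi^\exists,\qquad\tau(\sigma)=1\ \ (\sigma\in\Sigma).$$
If $\Phi(\bar a')$ holds in an $M$-algebra, (∗) gives a solution. Suppose that it holds in $A^+$ with $A\in\mathcal K$. By (T3), no $\sigma\in\Sigma$ takes the value $c$ at $\bar a'$. So each equation $\sigma=1$ holds at $\bar a'$ in $A^+$ exactly when it holds at $\pi\bar a'$ in $A$. Thus $\Psi^\exists(\pi\bar a')$ holds, and (∗∗) gives a solution. Hence $\Phi$ is sufficient.

It remains to verify $\Phi(\bar a)$, and only $\Psi^\exists(\bar a)$ needs an argument. By (∗), $\varphi(p,\bar a)=1$ has a solution in an $M$-extension $E$ of $D_0$. Factor $E$ by a filter maximal among those disjoint from $D_0\setminus\{1\}$. We may then assume that every element of $E\setminus\{1\}$ lies below an element of $D_0\setminus\{1\}$. Since $\lor$ and $\Box$ are monotone, $E$ inherits strong connectedness from $D_0$. By (T2), both algebras belong to $\mathcal K$.

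By Lemma 4.2, there is an embedding $\iota\colon E\to E^+$ with $\pi\iota=\mathrm{id}$. The tuple $\iota\bar a$ lies in $D_0^+$ and satisfies $P$, and $\varphi(p,\iota\bar a)=1$ has a solution in $E^+$. By (∗∗), $\Psi^\exists(\bar a)$ holds in $D_0$, and hence in $D$. ∎

To obtain a separation in this way, one must not allow roots to be added repeatedly.

**Theorem 4.6.** *Suppose that $A^+$ is an $L$-algebra whenever $A$ is. If $L$ has post-interpolation, then it has pre-interpolation.*

*Proof.* Given $\varphi(p,\bar q)$, take a fresh variable $s$ and a post-interpolant $\chi(\bar q,s)$ of $(s\to\varphi)\to s$. Let $\bar a$ lie in an $L$-algebra $A$. We claim that $\chi(\bar a,c)=1$ in $A^+$ if and only if $\varphi(p,\bar a)\ne1$ has a solution in an $L$-extension of $A$.

If $b$ is a solution in $E$, then $\varphi(b,\bar a)<c$ in $E^+$. So $(c\to\varphi(b,\bar a))\to c=1$, and $\chi(\bar a,c)=1$. Conversely, if $\chi(\bar a,c)=1$, Lemma 2.5(2) gives an element $b$ of an $L$-extension $F$ of $A^+$ with $(c\to\varphi(b,\bar a))\le c$. Then $\varphi(b,\bar a)\ne1$ in $F/c$, which extends $A^+/c=A$.

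By the claim and Lemma 4.3, solvability of $\varphi(p,\bar a)\ne1$ is expressed by a condition $\Theta(\bar a)$. Let $\Delta=\{\varepsilon(\bar q):\ \vdash_L\varepsilon\to\varphi\}$. If no member of $\Delta$ equals $1$ at $\bar a$, then $\Theta(\bar a)$ holds, by Lemma 2.5(1) applied to $\langle\bar a\rangle$ with $\alpha=\top$. By compactness, the same is true with a finite subset $\Delta_0$ in place of $\Delta$.

Let $\psi$ be $p$-free with $\vdash_L\psi\to\varphi$. Under any assignment with $\psi=1$, the condition $\Theta$ fails, so some member of $\Delta_0$ equals $1$. Hence $\bigvee\Delta_0$ is a pre-interpolant of $\varphi$. ∎

## 5 Separation of Post- and Pre-Interpolation

We apply the transfer theorem first to $\mathrm{iSL}$, and then to a logic of chains extending $\mathrm{IEL}$.

### 5.1 A Conservative Extension of IPC

**Theorem 5.1.** *The logic*
$$L_0=\mathrm{IEL}^-+\ r\lor(r\to\ell(p))$$
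*has post-interpolation, but $\ell(p)=(\Box p\to p)\to p$ has no pre-interpolant in it. Moreover, $L_0$ is conservative over $\mathrm{IPC}$.*

*Proof.* Let $M=\mathrm{iSL}$, and let $\mathcal K$ be the class of all $\mathrm{iSL}$-algebras, including the trivial ones. Every condition is equivalent to a disjunction of systems of the form in Lemma 2.5. So (T1) follows from Theorem 2.3 and Lemma 2.5(2). Condition (T2) is immediate, and (T3) holds with $\tau=\ell$, since $\ell(c)=c$.

The new axiom is valid in every $A\in\mathcal K$. It is also valid in $A^+$, where $\ell$ takes only the values $c$ and $1$. Conversely, let $D$ be a well-connected $L_0$-algebra in which $\ell$ takes a value $c\ne1$. By the axiom, every element other than $1$ lies below every value of $\ell$. So $c$ is the greatest element below $1$, and $D/c$ is an $\mathrm{iSL}$-algebra. Since $c$ is a fixed point by Lemma 2.4(2), we have $D\cong(D/c)^+$. Theorem 4.5 now gives post-interpolation.

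Let $B_0$ be the chain $e_0<e_1<\dots<c<1$, with least element $e_0$ and $\Box$ as in $B_1$. It is the root extension of an $\mathrm{iSL}$-algebra, so it is an $L_0$-algebra. Suppose that $\theta$ is a pre-interpolant of $\ell(p)$; it has no variables. By Lemma 2.4(2), $\Box\theta$ implies $\ell(p)$, and hence $\theta$. The value of $\theta$ in $B_0$ is therefore a fixed point not exceeding $\ell(c)=c$, so it is $c$. This is impossible, because $B_0\setminus\{c\}$ is a subalgebra.

Finally, any Heyting algebra becomes an $L_0$-algebra when $\Box$ is taken to be constantly $1$. This gives conservativity. ∎

### 5.2 An Extension of IEL

**Definition 5.2.** Put $\lambda(x)=\neg\neg x\to\ell(x)$. Let $G$ be $\mathrm{IEL}$ with the linearity axiom $(p\to r)\lor(r\to p)$ and the Kuznetsov–Muravitsky axiom $\Box p\to(r\lor(r\to p))$. Let $M_1=G+\lambda(p)$, and let $L_1$ be $G$ with the axioms
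$$r\lor(r\to\lambda(p)),\tag{5.1}$$
$$(\Box\Box p\to\Box p)\to\bigl(\Box p\lor(\Box p\to p)\bigr).\tag{5.2}$$
A **successor chain** is a nontrivial linearly ordered algebra in which $\Box0=0$ and $\Box x$ is the immediate successor of $x$ whenever $0<x<1$. Let $\mathcal S$ be the class of successor chains, and $\mathcal K_1$ the class of its strongly connected members.

**Lemma 5.3.** *The well-connected $M_1$-algebras are the members of $\mathcal S$. The well-connected $L_1$-algebras are, up to isomorphism, the members of $\mathcal S$ and the algebras $A^+$ with $A\in\mathcal K_1$. Moreover, $L_1=\operatorname{Log}B_1$.*

*Proof.* The well-connected $G$-algebras are the nontrivial chains in which $\Box0=0$ and $x<y$ implies $\Box x\le y$. In such a chain, $\Box x$ is $x$ or its immediate successor. We have $\lambda(x)=x$ if $x$ is a fixed point strictly between $0$ and $1$, and $\lambda(x)=1$ otherwise. This proves the first claim.

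In these chains, (5.1) says that a fixed point $c$ with $0<c<1$ must be the greatest element below $1$. Axiom (5.2) fails at $x$ exactly when $x<\Box x=\Box\Box x<1$. It thus says that no such $c$ equals $\Box x$ with $x<c$. This proves the second claim, and shows that $L_1\subseteq\operatorname{Log}B_1$.

For the reverse inclusion, let $\psi$ be refuted in a well-connected $L_1$-algebra $D$. Let $X$ consist of $0$, $1$ and the values of the subformulas of $\psi$. List the members of $X$ that are not fixed points as $x_0<\dots<x_{k-1}$. If $D=A^+$ with $A\in\mathcal K_1$, map $X$ into $B_1$ by sending $x_i$ to $e_i$ and preserving $0,c,1$. If $D\in\mathcal S$, map $X$ onto $B_1/e_k$ by sending $x_i$ to $e_i$ and preserving $0,1$. Lemma 3.2 applies in both cases, so $\psi\notin\operatorname{Log}B_1$. ∎

The next lemma rests on quantifier elimination for discrete orders. Quantifier elimination on chains has been used to prove amalgamation by Marchioni [9].

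**Lemma 5.4.** *Both $\mathcal S$ and $\mathcal K_1$ admit elimination.*

*Proof.* Let $Z$ range over the nonempty linear orders in which every element has an immediate successor and an immediate predecessor. For $k\in\mathbb Z$, write $z+k$ for the shift of $z$ by $k$ steps. We use two kinds of successor chain:

- $Z^\infty\in\mathcal K_1$ is $Z$ with new endpoints $0,1$, where $\Box z=z+1$ on $Z$;
- for $t\in Z$, the chain $Z^t\in\mathcal S$ is $\{z\in Z:z\le t\}$ with a new least element $0$, where $\Box z=\min(z+1,t)$ and the top is $t$.

Every $A\in\mathcal K_1$ embeds in some $Z^\infty$. To see this, take the order $A\setminus\{0,1\}$ and insert a copy of the negative integers directly below each element that has no immediate predecessor in it. If that order is empty, take $Z=\mathbb Z$. Similarly, every $A\in\mathcal S$ embeds in some $Z^t$: treat $A\setminus\{0\}$ in the same way, and add a copy of $\omega$ above its top $t$.

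Conditions are preserved and reflected by embeddings. It therefore suffices to show that $\exists p\,\Psi(p,\bar q)$ is equivalent to one condition in all $Z^\infty$, and to one condition in all $Z^t$.

By case distinctions on the order of subterms, we can remove the operations $\land,\lor,\to$. Then $\Psi$ is a Boolean combination of inequalities between terms $\Box^ix$, $0$ and $1$. Distinguish further which variables equal $0$ and, for $Z^\infty$, which equal $1$. The remaining variables range over $Z$, subject to $x\le t$ in the case of $Z^t$. In each case we obtain a Boolean combination of constraints $x+k\le y$, where $x,y$ are remaining variables or $t$.

The negation of $x+k\le y$ is $y+(1-k)\le x$, so it is enough to eliminate $p$ from a conjunction of constraints. Constraints between $p$ and itself are simply true or false. The other constraints involving $p$ are lower and upper bounds on it. They have a common solution exactly when each lower bound is at most each upper bound, and this is again a conjunction of constraints.

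Finally, we translate back. For $k=0$, the constraint $x+k\le y$ is $x\le y$. For $k\ge1$, it is equivalent to $\Box^{k-1}x<y$ in both kinds of chain. For $k<0$, it is the negation of a constraint with positive shift. ∎

**Theorem 5.5.** *The finitely axiomatised logic $L_1=\operatorname{Log}B_1$ has post-interpolation but not pre-interpolation. It is the greatest extension of $\mathrm{IEL}$ in which $\delta$ has no pre-interpolant.*

*Proof.* Given $\varphi$, apply elimination in $\mathcal S$ to the equation $\varphi=1$. By Lemma 5.3, the resulting condition is sufficient for $\varphi$ in $M_1$, and it holds at $\bar a$ whenever $\varphi(b,\bar a)=1$ in a well-connected $M_1$-algebra. By Lemma 2.7, $M_1$ has post-interpolation.

Now apply Theorem 4.5 to $M_1$ and $\mathcal K_1$. Lemma 5.4 gives (T1). Lemma 5.3 gives (T2) and the required description of the well-connected $L_1$-algebras. Condition (T3) holds with $\tau=\lambda$, since $c\ne0$ and hence $\lambda(c)=c$. So $L_1$ has post-interpolation. The remaining assertions follow from Theorem 3.5(1). ∎

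Recall that a variety is *coherent* if finitely generated subalgebras of its finitely presented members are finitely presented.

**Corollary 5.6.** *For $i\in\{0,1\}$, the variety of $L_i$-algebras is coherent and has the amalgamation property, but its first-order theory has no model companion.*

*Proof.* Since congruences correspond to filters, the variety has the congruence extension property, and finite equational consequence is expressed by provable implication. Eliminating variables one at a time, we obtain what [6] calls right uniform deductive interpolation. This implies coherence [7, Proposition 2.4] and, given congruence extension, amalgamation [6, Theorem 2.11].

Suppose that there is a model companion. For each $n\ge1$, embed $B_i/e_n$ in a model $E_n$ of it. In $E_n$ we have $\Box^ne_0=1$, so $1$ is the only fixed point above $e_0$. Let $E$ be a nonprincipal ultraproduct of the $E_n$, and let $a$ be the class of the constant sequence $e_0$. Then $1$ is the only fixed point above $a$. As a model of the companion, $E$ is existentially closed among $L_i$-algebras.

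The element $a$ generates a copy of $B_i\setminus\{c\}$. Amalgamating $E$ with $B_i$ over this copy gives an extension of $E$ with a fixed point $c$ such that $a\le c\ne1$. This contradicts existential closedness. ∎

## 6 Conclusion and Future Work

Post-interpolation is strictly weaker than uniform interpolation for intuitionistic modal logics, even for finitely axiomatised extensions of $\mathrm{IEL}$. Among the extensions of $\mathrm{IEL}$, Li's two counterexamples work exactly up to $\operatorname{Log}B_2$. The formula $\delta$ works exactly up to $\operatorname{Log}B_1$, which is strictly larger because (5.1) fails in $B_2$ at $p=c$, $r=d$. In that larger logic no counterexample to post-interpolation is left.

We have not classified the extensions of $\mathrm{IEL}$ that have post-interpolation. Our use of compactness also gives no bound on the size of post-interpolants in $L_0$ and $L_1$. Finally, neither logic has the disjunction property. Theorem 4.6 shows that a separating logic cannot obtain this property through closure under reflexive roots. We leave open whether post-interpolation implies pre-interpolation in every extension of $\mathrm{IEL}^-$ with the disjunction property.
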